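# A Short Proof of the Performance Bounds for Partially Adaptive Stochastic Capacity Expansion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a partially adaptive capacity expansion model, investments respond to observed uncertainty until a critical time, at which all remaining investments are fixed. Zou, Ahmed and Sun bounded the cost of this restriction, relative to the multi-stage model, from above and from below. Their proof uses a compressed scenario tree, total unimodularity, a redundancy argument and linear programming duality. We prove both bounds, with the same constants, without any of these tools. The setting is theirs: a finite scenario tree, nonnegative investment costs and capacity requirements, and integer capacity limits. We write down one fractional plan, which buys nothing after the critical time, and round its installed capacities with a single random shift. We also correct a misprinted definition in the statement of the lower bound.

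**Keywords:** capacity expansion planning, multi-stage stochastic optimization, randomized rounding

## 1 Introduction

Capacity expansion planning asks how many units of each technology to acquire, and when, in order to serve uncertain demand at least expected cost. A multi-stage model lets every purchase depend on the history observed so far. A two-stage model fixes all purchases in advance and has far fewer integer variables. To choose between such models, a planner needs to know how much is lost by committing early.

Huang and Ahmed (2009) studied this loss for the two-stage model by fixing the operation decisions and treating each technology separately. Zou et al. (2016) introduced the *partially adaptive* (PA) model, in which commitment takes place at an arbitrary period $\mu$. Their main results, Theorems 3 and 4 of that paper, are upper and lower bounds on the gap between the PA and multi-stage models. Basciftci et al. (2019) give bounds of the same kind when each resource has one revision time. Taghavi and Huang (2015) use totally unimodular single-resource subproblems in network capacity expansion. Yu and Shen (2024) treat a risk-averse model and solve its subproblems in closed form by rounding up running maxima. They charge for holding capacity rather than for buying it, so an early purchase never pays. With general purchase prices, rounding up can be too expensive (see Section 3.2).

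The main difficulty in the bounds of Zou et al. (2016) is to show that integrality costs only a fraction of one unit at the *first-period* price, however high later prices are. They reformulate each single-technology problem on a compressed tree, prove that its matrix is totally unimodular, prove that the capacity limits are redundant, and pass to the dual and back. We know of no simpler proof in the literature. This paper makes the following contributions.

1. We replace that whole chain of arguments by an explicit integer plan, formula (3.5). Its analysis rests on the identity $\mathbb E\lfloor s+\theta\rfloor=s$ for $\theta$ uniform on $[0,1)$. The plan buys nothing after the critical time, so the partial adaptivity constraints hold trivially.

2. Under the standing assumptions of the model (Section 2.2), we obtain both bounds by substituting prices into the same two estimates. No external result is used.

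Several ingredients are borrowed. The decomposition by technology is that of Huang and Ahmed (2009). Running maxima and the use of one price before $\mu$ and another from $\mu$ on come from Theorem 1 of Zou et al. (2016), and our Proposition 1 is a condensed form of the lower half of that theorem. The idea of paying for rounding at the root appears in their duality argument. Rounding cumulative sums with a common random shift is classical: it is the systematic sampling of Madow (1949), and Bertsimas et al. (1999) used dependent rounding of this type to prove integrality of polyhedra. What we add is the plan (3.5) and the observation that it suffices.

Section 2 states the model, Section 3 derives the bounds, and Section 4 concludes.

## 2 Model development

We keep the notation of Zou et al. (2016) where possible.

### 2.1 Scenario tree

Let $\mathcal T$ be a finite tree with root $1$ in period $1$ and all leaves in period $T$. Node $n$ lies in period $t_n$ and has probability $p_n$. We have $p_1=1$, and the probability of a non-leaf node is the sum of those of its children. Write $\mathcal S_t$ for the set of nodes in period $t$, with $\mathcal S_0=\emptyset$. Write $\mathcal P(n)$ for the path from the root to $n$ and $\mathcal T(n)$ for the subtree rooted at $n$. Both contain $n$.

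### 2.2 Partially adaptive model

The vector $\mathbf x_n$ lists the purchases of the technologies $i\in\mathcal I$ at node $n$. The vector $\mathbf y_{nk}$ lists the operation decisions in sub-period $k\in\mathcal K_{t_n}$. The PA model with critical time $\tau\in\{1,\dots,T\}$ is

$$
\begin{aligned}
[\Pi(\tau)]\quad \min\ &\sum_{n\in\mathcal T}p_n\Big(\mathbf a_n^\top\mathbf x_n+\sum_{k\in\mathcal K_{t_n}}\mathbf b_{nk}^\top\mathbf y_{nk}\Big) &&&&\text{(2.1a)}\\
\text{s.t. }&\mathbf A_{nk}\mathbf y_{nk}\le\sum_{m\in\mathcal P(n)}\mathbf x_m\le\mathbf u &&\forall\, n,k &&\text{(2.1b)}\\
&\mathbf B_{nk}\mathbf y_{nk}=\mathbf d_{nk} &&\forall\, n,k &&\text{(2.1c)}\\
&\mathbf x_{n}=\mathbf x_{n'} &&\forall\, n,n'\in\mathcal T(m)\cap\mathcal S_t,\ m\in\mathcal S_\tau,\ t>\tau &&\text{(2.1d)}\\
&\mathbf x_n\ge 0\text{ and integer},\quad \mathbf y_{nk}\ge0 &&\forall\, n,k. &&\text{(2.1e)}
\end{aligned}
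$$

Let $v(\tau)$ be its optimal value. The two-stage model is $\Pi(1)$ and the multi-stage model is $\Pi(T)$.

As in the setting of Zou et al. (2016), the investment costs $\mathbf a_n$ and the matrices $\mathbf A_{nk}$ are nonnegative, the vector $\mathbf u$ is integral, and the models and their LP relaxations have optimal solutions. These assumptions hold throughout. Prices may vary arbitrarily from node to node.

## 3 Performance of $\Pi(\mu)$

Fix $\mu\in\{1,\dots,T\}$ and let $\operatorname{Gap}(\mu)=v(\mu)-v(T)$. We first reduce to one technology, then give a lower and an upper estimate for its investment cost, and finally subtract. The main results are Theorems 1 and 2 in Section 3.3. The two estimates are proved in the Supplement.

### 3.1 Decomposition

Consider one technology, with prices $a_n\ge0$, integer limit $u$, and requirements $0\le\delta_n\le u$. For purchases $x=(x_n)_{n\in\mathcal T}$, the installed capacities and the cost are

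$$X_n=\sum_{m\in\mathcal P(n)}x_m,\qquad c(x)=\sum_{n\in\mathcal T}p_na_nx_n .$$

Upper and lower case letters are always paired in this way. Thus $x_1=X_1$, and at any other node $x_n$ is the increase of $X$ from the parent of $n$ to $n$. We call $x$ a *$\tau$-plan for $\delta$* if $x\ge0$, $\delta_n\le X_n\le u$ for all $n$, and $x$ satisfies (2.1d).

Let $(\mathbf x,\mathbf y)$ be optimal for the LP relaxation of $\Pi(\tau)$, and put $\delta_{in}=\max_k[\mathbf A_{nk}\mathbf y_{nk}]_i\in[0,u_i]$. Then $x_i=(x_{in})_n$ is a $\tau$-plan for $\delta_i$. Suppose that $z_i$ is an integer $\sigma$-plan for $\delta_i$, for each $i$. Then $(\mathbf z,\mathbf y)$ is feasible for $\Pi(\sigma)$, while $(\mathbf x,\mathbf y)$ costs at most $v(\tau)$. The two solutions have the same operating cost, so

$$v(\sigma)-v(\tau)\le\sum_{i\in\mathcal I}\big[c_i(z_i)-c_i(x_i)\big].\tag{3.1}$$

### 3.2 Two estimates for single-technology problems

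Fix $\tau$ with $\mu\le\tau\le T$, and define

$$\delta^{(\mu-)}=\sum_{n\in\mathcal S_{\mu-1}}p_n\max_{m\in\mathcal P(n)}\delta_m,\qquad 
\delta^{(\tau)}=\sum_{n\in\mathcal S_\tau}p_n\max_{m\in\mathcal P(n)\cup\mathcal T(n)}\delta_m,\qquad 
\lambda=\max_{n\in\mathcal T}\big(\lceil\delta_n\rceil-\delta_n\big).\tag{3.2}$$

Consider the policy that buys only what is needed before period $\tau$, and in period $\tau$ buys enough for the worst remaining case. Its installed capacity is

$$H_n=\begin{cases}\max_{m\in\mathcal P(n)}\delta_m, & t_n<\tau,\\[2pt] \max_{m\in\mathcal P(r)\cup\mathcal T(r)}\delta_m, & n\in\mathcal T(r),\ r\in\mathcal S_\tau .\end{cases}\tag{3.3}$$

The first two quantities in (3.2) are expected capacities under this policy:

$$\sum_{n\in\mathcal S_{\mu-1}}p_nH_n=\delta^{(\mu-)},\qquad \sum_{n\in\mathcal S_T}p_nH_n=\delta^{(\tau)}.\tag{3.4}$$

Every $\tau$-plan holds at least the capacity $H$ in these two periods, which gives the lower estimate.

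**Proposition 1.** *Let $\alpha\ge\beta\ge0$, and suppose $a_n\ge\alpha$ for $t_n<\mu$ and $a_n\ge\beta$ for $t_n\ge\mu$. Then every $\tau$-plan $x$ for $\delta$ satisfies*
$$c(x)\ge(\alpha-\beta)\delta^{(\mu-)}+\beta\delta^{(\tau)}.$$

For the upper estimate, draw one number $\theta$ uniformly from $[0,1)$ and install

$$Z_n=\big\lfloor\min\{u,\,H_n+\lambda\}+\theta\big\rfloor,\qquad n\in\mathcal T.\tag{3.5}$$

Raising all capacities by $\lambda$ changes only the purchase at the root. Capping them at $u$ increases no purchase, and the rounding leaves each purchase unchanged on average.

**Proposition 2.** *Suppose $a_n\le\alpha$ for $t_n<\mu$ and $a_n\le\beta$ for $t_n\ge\mu$. Then some integer $\tau$-plan $z$ for $\delta$ satisfies*
$$c(z)\le(\alpha-\beta)\delta^{(\mu-)}+\beta\delta^{(\tau)}+a_1\lambda .$$

The capacities $\lceil H_n\rceil$ would not achieve this bound. On a two-node path with $\mu=\tau=2$, prices $(1,10)$ and requirements $(0,\tfrac12)$, they cost $10$, while the bound with $\beta=10$ is $5.5$.

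### 3.3 Upper and lower bounds for $\operatorname{Gap}(\mu)$

For each technology $i$, let

$$a_{i,*}=\min_{n}a_{in},\quad a_i^*=\max_{n}a_{in},\quad \underline a_{i,\mu-}=\min_{t_n\le\mu}a_{in},\quad \bar a_{i,\mu-}=\max_{t_n\le\mu}a_{in},\quad \bar a_{i,\mu+}=\max_{t_n\ge\mu}a_{in}.$$

**Upper bound.** Start from an optimal solution of the LP relaxation of $\Pi(T)$. Proposition 1, with $\tau=T$ and $\alpha=\beta=a_{i,*}$, gives $c_i(x_i)\ge a_{i,*}\delta_i^{(T)}$. Proposition 2, with $\tau=\mu$ and $(\alpha,\beta)=(\bar a_{i,\mu-},\bar a_{i,\mu+})$, supplies integer $\mu$-plans $z_i$. Inserting the two estimates into (3.1) bounds $v(\mu)-v(T)$ and proves the following theorem.

**Theorem 1** (Zou et al. 2016, Theorem 3). *Under the assumptions of Section 2.2, let $\mathbf y$ be the operation decisions of an optimal solution to the LP relaxation of $\Pi(T)$. Put $\delta_{in}=\max_k[\mathbf A_{nk}\mathbf y_{nk}]_i$, and define $\delta_i^{(\mu-)}$, $\delta_i^{(\mu)}$, $\delta_i^{(T)}$ and $\lambda_i$ by (3.2). Then*

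$$\operatorname{Gap}(\mu)\le\sum_{i\in\mathcal I}\Big[(\bar a_{i,\mu-}-\bar a_{i,\mu+})\delta_i^{(\mu-)}+\bar a_{i,\mu+}\delta_i^{(\mu)}-a_{i,*}\delta_i^{(T)}\Big]+\sum_{i\in\mathcal I}a_{i1}\lambda_i .$$

**Lower bound.** Start instead from an optimal solution of the LP relaxation of $\Pi(\mu)$. Bound $c_i(x_i)$ by Proposition 1, with $\tau=\mu$ and $(\alpha,\beta)=(\underline a_{i,\mu-},a_{i,*})$. Proposition 2, with $\tau=T$ and $\alpha=\beta=a_i^*$, supplies integer $T$-plans $z_i$. Now (3.1) bounds $v(T)-v(\mu)$, and a change of sign proves the following theorem.

**Theorem 2** (Zou et al. 2016, Theorem 4). *Under the assumptions of Section 2.2, let $\mathbf y$ be the operation decisions of an optimal solution to the LP relaxation of $\Pi(\mu)$. Put $\gamma_{in}=\max_k[\mathbf A_{nk}\mathbf y_{nk}]_i$ and $\eta_i=\max_n(\lceil\gamma_{in}\rceil-\gamma_{in})$, and define $\gamma_i^{(\mu-)}$, $\gamma_i^{(\mu)}$ and $\gamma_i^{(T)}$ as in (3.2). Then*

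$$\operatorname{Gap}(\mu)\ge\sum_{i\in\mathcal I}\Big[(\underline a_{i,\mu-}-a_{i,*})\gamma_i^{(\mu-)}+a_{i,*}\gamma_i^{(\mu)}-a_i^*\gamma_i^{(T)}\Big]-\sum_{i\in\mathcal I}a_{i1}\eta_i .$$

Zou et al. (2016) define $\underline a_{i,\mu-}$ as a minimum in their Section 3.3 and use it as such in their proof. In the statement of their Theorem 4 it is misprinted as a maximum. The next example shows that the bound is false with the maximum.

**Example 1.** Take one technology with $T=4$, $\mu=3$, $u=1$, no operating cost, and requirements equal to the demands. The root has two children, nodes $2$ and $3$, each of probability $\tfrac12$. The only other branching occurs below node $3$ in the last period, and produces leaves of probabilities $\tfrac18$ and $\tfrac38$. Demand is $1$ at node $2$ and at the leaf of probability $\tfrac18$, and $0$ elsewhere. The price is $2$ at node $2$ and $1$ elsewhere.

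Every plan costs at least $x_1+x_2\ge1$, and buying one unit at the root attains this in both models. Hence $\operatorname{Gap}(3)=0$. Here $\gamma^{(3-)}=\tfrac12$, $\gamma^{(3)}=1$, $\gamma^{(4)}=\tfrac58$ and $\eta=0$. Theorem 2 gives the lower bound $-\tfrac14$, whereas the misprinted definition would give $\tfrac14$.

## 4 Concluding remarks

Both performance bounds for the PA model come from the single policy (3.3). Its capacities in periods $\mu-1$ and $T$ bound those of every feasible plan from below, and (3.5) turns it into an integer plan at an additional cost of at most $a_1\lambda$. The construction can be made deterministic, since (3.5) takes at most $|\mathcal T|+1$ distinct values as $\theta$ varies. The recursive algorithm of Zou et al. (2016) and their Theorem 5 on its exactness are independent of these bounds, and we have not considered them.

## Supplement

Both proofs use one identity. If $t_m\le t$, the nodes of $\mathcal T(m)\cap\mathcal S_t$ have total probability $p_m$. Therefore $\sum_{n\in\mathcal S_t}p_nX_n=\sum_{t_m\le t}p_mx_m$ for any $x$. Taking $t=\mu-1$ and $t=T$ gives

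$$\alpha\sum_{t_n<\mu}p_nx_n+\beta\sum_{t_n\ge\mu}p_nx_n=(\alpha-\beta)\sum_{n\in\mathcal S_{\mu-1}}p_nX_n+\beta\sum_{n\in\mathcal S_T}p_nX_n.\tag{$*$}$$

### Proof of Proposition 1

Since $X\ge\delta$ and $X$ is nondecreasing along paths, $X_n\ge\max_{m\in\mathcal P(n)}\delta_m$ for all $n$. In particular, $X\ge H$ on $\mathcal S_{\mu-1}$. For $r\in\mathcal S_\tau$, all leaves of $\mathcal T(r)$ have the same capacity by (2.1d), and their paths together cover $\mathcal P(r)\cup\mathcal T(r)$. Hence $X\ge H$ on $\mathcal S_T$ as well.

As $x\ge0$, the cost $c(x)$ is at least the left side of $(*)$. Both coefficients on the right side are nonnegative, so (3.4) gives $c(x)\ge(\alpha-\beta)\delta^{(\mu-)}+\beta\delta^{(\tau)}$. $\square$

### Proof of Proposition 2

We have $H\ge\delta\ge0$, and along every path $H$ is nondecreasing and is constant from period $\tau$ on. So its purchases $h_n$ are nonnegative and vanish for $t_n>\tau$. By $(*)$ and (3.4),

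$$c(h)\le(\alpha-\beta)\delta^{(\mu-)}+\beta\delta^{(\tau)}.$$

Let $W_n=\min\{u,H_n+\lambda\}$. Both $u$ and $H_n+\lambda$ are at least $\lceil\delta_n\rceil$, so $\lceil\delta_n\rceil\le W_n\le u$. The map $s\mapsto\min\{u,s+\lambda\}$ is nondecreasing and does not increase distances. Hence $0\le w_n\le h_n$ for $n\ne1$. At the root, $0\le w_1\le h_1+\lambda$. Since prices are nonnegative and $p_1=1$,

$$c(w)\le c(h)+a_1\lambda .$$

Let $Z_n=\lfloor W_n+\theta\rfloor$, as in (3.5). For each $\theta\in[0,1)$, the map $s\mapsto\lfloor s+\theta\rfloor$ is nondecreasing and fixes the integers. Thus $\lceil\delta_n\rceil\le Z_n\le u$, and the purchases $z_n$ are nonnegative integers. For $t_n>\tau$ we have $w_n=0$ and hence $z_n=0$, so (2.1d) holds. Therefore $z$ is an integer $\tau$-plan for every $\theta$.

Finally, $\lfloor s+\theta\rfloor$ equals $\lfloor s\rfloor+1$ with probability $s-\lfloor s\rfloor$ and equals $\lfloor s\rfloor$ otherwise, so its mean is $s$. Hence $\mathbb EZ=W$, and $\mathbb E\,c(z)=c(w)$ by linearity. Some $\theta$ therefore gives $c(z)\le c(w)$, and the two displayed inequalities complete the proof. $\square$
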